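# A Short Convergence Proof for Bilevel Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

BLOCC is a first-order penalty method for bilevel problems whose lower-level constraints depend on the upper-level variable. Its convergence theorem, due to Jiang et al., rests on two general results from perturbation theory. We prove the theorem without them, using saddle-point inequalities and a single comparison point. The proof needs only Lipschitz gradients and gives explicit constants. It also identifies a uniformity condition that the original statement leaves implicit, and we show by example that some such condition is necessary. The same inequalities give one analysis of the inner solver for both affine and nonlinear constraints. In the nonlinear case, this lowers the total complexity from $\tilde{\mathcal O}(\epsilon^{-2.5})$ to $\tilde{\mathcal O}(\epsilon^{-1.5})$ under the original curvature assumption.

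## 1 Introduction

Bilevel optimization (BLO) models a decision that must anticipate another optimizer's response. In network design and hyperparameter selection, the decision also determines which responses are feasible. This leads to BLO with coupled constraints (CCs):

$$
\min_{x\in\mathcal X}\ \Phi(x):=f(x,y_g^*(x)),\qquad y_g^*(x):=\arg\min_{y\in\mathcal Y(x)}g(x,y),\qquad \mathcal Y(x):=\{y\in\mathcal Y:c(x,y)\le0\}. \tag{1}
$$

Here $g$ is strongly convex in $y$, and the rows of $c:\mathbb R^{d_x}\times\mathbb R^{d_y}\to\mathbb R^{d_c}$ are convex in $y$. Write $v(x)$ for the lower-level optimal value. The BLOCC algorithm of Jiang, Xiao, Tenorio, Real-Rojas, Marques and Chen [1] takes inexact projected gradient steps on

$$
F_\gamma(x):=\max_{\mu\ge0}\min_{y\in\mathcal Y}\ f(x,y)+\gamma\big(g(x,y)-v(x)\big)+\langle\mu,c(x,y)\rangle. \tag{2}
$$

Their main theorem [1, Theorem 2] bounds the mean squared generalized gradient over $T$ steps by $\mathcal O(\gamma/T+\gamma^2\epsilon_F+\gamma^2\epsilon_g)$, where $\epsilon_F$ and $\epsilon_g$ are the inner errors. The final descent computation is routine. The work lies in differentiating $F_\gamma$ and proving it smooth, for which [1] invokes a Lipschitz stability theorem [3, Theorem 2.16] and a directional differentiability theorem [4, Theorem 4.24]. This raises a question:

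> *Does the convergence of BLOCC follow directly from the inequalities that define a saddle point?*

We show that it does. To compare the saddle points at $x$ and $x'$, we minimize the Lagrangian at $x$ with the multiplier that belongs to $x'$. Convexity and complementary slackness then bound the change in the multiplier.

### 1.1 Main contributions

**C1)** In Section 2, we obtain the gradient and smoothness of $F_\gamma$ from two short lemmas, each covering both inner problems.

**C2)** In Section 3.1, we deduce the main theorem of [1] with explicit constants. Beyond calculus and basic convexity, the only result quoted in its proof is the Karush–Kuhn–Tucker (KKT) theorem. The whole argument is in Appendices A, B and C.1.

**C3)** In Sections 3.2 and 3.3, we prove that the single-loop inner solver converges linearly. One proof recovers the affine result [1, Theorem 4] and improves the complexity that [1, Theorem 3] obtains with momentum.

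| Step | Jiang et al. [1] | This paper |
|---|---|---|
| Gradient formula | quoted from [4], through directional regularity | two saddle inequalities |
| Lipschitz solutions | quoted from [3] | the comparison (19) |
| Smoothness of $v$ and $F_\gamma$, gradient bias | three separate expansions | the estimate (15) |
| Inner solver | two analyses, six lemmas | one potential function |
| Complexity, nonlinear / affine | $\tilde{\mathcal O}(\epsilon^{-2.5})$ / $\tilde{\mathcal O}(\epsilon^{-1.5})$ | $\tilde{\mathcal O}(\epsilon^{-1.5})$ in both cases |

*Table 1: Ingredients of the two analyses.*

### 1.2 Related works

**Penalty methods for BLO.** Value-function penalties are analyzed in [5, 6], where estimates like (20) appear. The descent computation in Appendix C.1 is the standard one [7], also used in [1]. The closest later work is [2]. It writes $F_\gamma$ in the rescaled form (5) and counts the inequalities defining $\mathcal Y$ in the linear independence constraint qualification (LICQ). We adopt both conventions. For differentiability and smoothness of the value functions, [2, Lemma 6] cites [1]. That paper also reports a smoothness constant independent of $\gamma$. Under the assumptions made here, the order $\gamma$ cannot be lowered (Example 3).

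**Sensitivity analysis.** Lipschitz dependence of primal-dual solutions under independent active gradients is classical; see Hager [8], Robinson [9], and the quantitative bounds in [10]. From this literature we take the idea of estimating multipliers through the stationarity equation. Lemma 1 uses the saddle-point envelope argument found in Milgrom and Segal [11]. Continuity of multipliers in BLO is discussed in [12]. Our contribution is a short, self-contained derivation of the bounds that BLOCC needs.

**Primal-dual gradient methods.** Linear rates are known for unconstrained saddle problems with bilinear coupling [13, 14], and for augmented Lagrangians with inequality constraints [15]. Like [1], we track the two errors introduced by Du and Hu [13]. We differ in evaluating the dual curvature at the new iterate, which lets the projection inequality absorb the movement of the multiplier.

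## 2 The Penalty Reformulation

### 2.1 The challenges in the analysis

The *first challenge* is that $\nabla F_\gamma$ contains multipliers. Strong convexity controls the primal solution, but does not by itself control the dual one.

The *second challenge* is the dependence on $\gamma$. The multiplier in (2) and its Lipschitz constant can both have order $\gamma$, as in Example 3. The smoothness bound displayed in [1, Lemma 3] then has order $\gamma^2$. Dividing the inner problem by $\gamma$ avoids this loss and gives the two inner problems the same form.

### 2.2 One Lagrangian for both inner problems

**Assumption 1 (Lipschitz continuity).** The maps $\nabla f,\nabla g,\nabla c$ are Lipschitz in $(x,y)$ with constants $l_{f,1},l_{g,1},l_{c,1}$. Moreover, $\|\nabla f\|\le l_{f,0}$, $\|\nabla_xg\|\le l_{g,0}$ and $\|\nabla c\|\le G$.

**Assumption 2 (Convexity and feasibility).** The sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex. For each $x\in\mathcal X$, the function $g(x,\cdot)$ is $\alpha_g$-strongly convex, the rows of $c(x,\cdot)$ are convex, and $\mathcal Y(x)\neq\emptyset$.

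If the inner solver returns points of $\mathcal Y$, these conditions are needed only on $\mathcal X\times\mathcal Y$. We may take $l_{g,1}\ge\alpha_g$.

Fix $\gamma>l_{f,1}/\alpha_g$, and let $h$ stand for either $h_g:=g$ or $h_F:=g+f/\gamma$. Both are strongly convex in $y$ with modulus $\alpha:=\alpha_g-l_{f,1}/\gamma$. Define

$$
L(x,y,\lambda):=h(x,y)+\langle\lambda,c(x,y)\rangle,\qquad \hat y(x,\lambda):=\arg\min_{y\in\mathcal Y}L(x,y,\lambda)\quad(\lambda\ge0). \tag{3}
$$

Let $V(x)$ and $y^*(x)$ be the minimum and the minimizer of $h(x,\cdot)$ over $\mathcal Y(x)$. We attach the subscript $g$ or $F$ when the choice of $h$ matters. A vector $\lambda\ge0$ is a *multiplier* at $x$ if

$$
\langle c(x,\hat y(x,\lambda)),\lambda'-\lambda\rangle\le0\qquad\text{for all }\lambda'\ge0. \tag{4}
$$

This expresses feasibility and complementary slackness. Equivalently, $(\hat y(x,\lambda),\lambda)$ is a saddle point of $L(x,\cdot,\cdot)$, and then $\hat y(x,\lambda)=y^*(x)$.

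**Assumption 3 (Multipliers).** For both choices of $h$, every $x\in\mathcal X$ has a unique multiplier $\lambda^*(x)$, and $\|\lambda^*(x)\|\le B$.

Assumptions 1–3 belong to the setting of [1, Theorem 2]. In its notation, $c=g^c$, $\mu_g^*=\lambda_g^*$, $\mu_F^*=\gamma\lambda_F^*$ and $B=\max\{B_g,B_F/\gamma\}$. Existence and uniqueness follow from LICQ, as we recall in Appendix A. Substituting $\mu=\gamma\lambda$ in (2) gives

$$
F_\gamma=\gamma\,(V_F-V_g). \tag{5}
$$

Either one of the next two conditions will yield a smoothness constant. Each is imposed for both choices of $h$.

**Assumption 4 (Uniform LICQ).** We have $\mathcal Y=\{y:\psi(y)\le0\}$, where $\psi$ has finitely many rows, possibly none, and $\nabla\psi$ is $l_\psi$-Lipschitz. There are $\sigma>0$ and $\beta\ge0$ such that, at every $(x,y^*(x))$:

- the $y$-Jacobian $J$ of the active rows of $(c,\psi)$ satisfies $\|J^\top u\|\ge\sigma\|u\|$ for all $u$;
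- the KKT multiplier $\nu$ of $\psi$ satisfies $l_\psi\|\nu\|\le\beta$.

The second condition is vacuous when $\mathcal Y$ is the whole space or a polyhedron. For compact $\mathcal X$, both conditions follow from ordinary LICQ (Appendix D).

**Assumption 5 (Local dual curvature).** There are $C,\delta>0$ such that, for all $x\in\mathcal X$ and all $\lambda\ge0$ with $\|\lambda-\lambda^*(x)\|\le\delta$,

$$
\big\langle c(x,y^*(x))-c(x,\hat y(x,\lambda)),\ \lambda-\lambda^*(x)\big\rangle\ge C\|\lambda-\lambda^*(x)\|^2. \tag{6}
$$

This is [1, Assumption 5] with the dual gradient written out. The pair $(C,\delta)$ is $(C_{\delta_g},\delta_g)$ for $h_g$ and $(\gamma C_{\delta_F},\delta_F/\gamma)$ for $h_F$. Our estimates use only lower bounds on $C$ and $C\delta$, so the rescaling loses nothing.

Throughout, we put
$$\ell:=l_{g,1}+l_{f,1}/\gamma+Bl_{c,1}.$$
Explicit bounds hold for every $\gamma>l_{f,1}/\alpha_g$. The notation $\mathcal O(\cdot)$ refers to $\gamma\ge\max\{1,2l_{f,1}/\alpha_g\}$ and hides the initial points and the constants in the assumptions.

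### 2.3 Smoothness of the value functions

Derivatives in $x$ are understood relative to $\mathcal X$.

**Lemma 1 (Gradient formula).** *Under Assumptions 1–3, the maps $y^*$ and $\lambda^*$ are continuous, and $V$ is differentiable with*

$$
\nabla V(x)=\nabla_xL(x,y^*(x),\lambda^*(x)). \tag{7}
$$

**Lemma 2 (Smoothness).** *Suppose that Assumptions 1–3 hold.*

1. *Under Assumption 4 or Assumption 5, $\lambda^*$ is $\Lambda$-Lipschitz, where*
$$
\Lambda=\Big(1+\frac\ell\alpha\Big)\cdot\begin{cases}2\kappa+\kappa^2G/\alpha,\quad\kappa:=(\ell+\beta)/\sigma,&\text{under Assumption 4},\\ G/C,&\text{under Assumption 5}.\end{cases} \tag{8}
$$
2. *Whenever $\lambda^*$ is $\Lambda$-Lipschitz, $\nabla V$ is Lipschitz with constant $M:=(1+\ell/\alpha)(\ell+G\Lambda)$.*

Both lemmas are proved in Appendix B. Lemma 1 does not require Lipschitz solutions.

## 3 Main Results

### 3.1 Convergence of BLOCC

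Start from $x_0\in\mathcal X$. At step $t$, an arbitrary inner solver returns two pairs satisfying

$$
\|(y_{j,t},\mu_{j,t})-(y_j^*(x_t),\mu_j^*(x_t))\|^2\le\epsilon_j,\qquad j\in\{g,F\}. \tag{9}
$$

In our notation, the BLOCC update is

$$
x_{t+1}=\operatorname{Proj}_{\mathcal X}(x_t-\eta g_{F,t}),\qquad g_{F,t}=\gamma\big[\nabla_xL_F(x_t,y_{F,t},\mu_{F,t}/\gamma)-\nabla_xL_g(x_t,y_{g,t},\mu_{g,t})\big]. \tag{10}
$$

Progress is measured by the generalized gradient $G_\eta(x_t):=(x_{t+1}-x_t)/\eta$.

**Theorem 1 (Main theorem).** *Suppose that Assumptions 1–3 and (9) hold, and that $\inf_{\mathcal X}\Phi>-\infty$. Put*

$$
\Delta:=\Phi(x_0)-\inf_{\mathcal X}\Phi+\frac{l_{f,0}^2}{2\gamma\alpha_g},\qquad E:=(\gamma\ell+G)\sqrt{\epsilon_F}+\gamma(\ell+G)\sqrt{\epsilon_g}.
$$

1. *If $l_{F,1}$ is any Lipschitz constant of $\nabla F_\gamma$ and $0<\eta\le1/l_{F,1}$, then*
$$
\frac1T\sum_{t=0}^{T-1}\|G_\eta(x_t)\|^2\le\frac{4\Delta}{\eta T}+4E^2. \tag{11}
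$$
2. *Under Assumption 4 or Assumption 5, and more generally whenever $\lambda_g^*$ and $\lambda_F^*$ are $\Lambda$-Lipschitz, one can take $l_{F,1}=2M\gamma$. For any admissible stepsize $\eta=\Theta(1/\gamma)$,*
$$
\frac1T\sum_{t=0}^{T-1}\|G_\eta(x_t)\|^2=\mathcal O\big(\gamma T^{-1}+\gamma^2\epsilon_F+\gamma^2\epsilon_g\big). \tag{12}
$$

The proof is in Appendix C.1.

**Remark 1 (Relation to the original statement).** The bound (12) is the conclusion of [1, Theorem 2]. A lower bound on the objective and the choice $\eta=\Theta(1/\gamma)$ are used tacitly in the last step of the original proof.

The original statement also refers to a constant $l_{F,1}$ built from Lipschitz constants $L_g,L_F$ of the solution maps. Theorem 1 covers every instance in which those constants exist, with $\Lambda=\max\{L_g,L_F/\gamma\}$, and Lemma 2 proves their existence under Assumption 4 or 5. Pointwise LICQ alone does not guarantee it. Examples 1 and 2 meet the literal hypotheses of [1] but have no finite $l_{F,1}$, and in Example 1 the conclusion fails for every stepsize. The two complexity results of [1] need no extra uniformity condition, since Assumption 5 holds in both.

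### 3.2 The MaxMin solver for inequality CCs

For fixed $x$, consider the iteration

$$
y_{k+1}=\operatorname{Proj}_{\mathcal Y}\big(y_k-\eta_1\nabla_yL(x,y_k,\lambda_k)\big),\qquad\lambda_{k+1}=\big[\lambda_k+\eta_2\,c(x,y_{k+1})\big]_+. \tag{13}
$$

This is [1, Algorithm 2] with one primal step and no momentum. For problem (2) in its original scaling, the stepsizes are $\eta_1/\gamma$ and $\gamma\eta_2$.

**Theorem 2 (Inner linear convergence).** *Suppose that Assumptions 1–3 and 5 hold.*

1. *For every $R>0$ there are $\eta_1,\eta_2>0$ and $\tau\in(0,1)$, independent of $x$ and $\gamma$, with the following property. From any point of $\mathcal Y\times\mathbb R^{d_c}_+$ within distance $R$ of the saddle point, (13) satisfies*
$$\|(y_k,\lambda_k)-(y^*(x),\lambda^*(x))\|^2=\mathcal O(\tau^k).$$
2. *Let $\eta=\mathcal O(1/\gamma)$ and $\epsilon_g,\epsilon_F\in(0,\frac12]$. If each inner call in BLOCC starts from its previous output, then $\mathcal O(\ln(1/\epsilon_g))$ and $\mathcal O(\ln(\gamma/\epsilon_F))$ steps per call, respectively, guarantee (9) for all $t$.*

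Appendix C.2 gives the proof and explicit stepsizes, which do not depend on the target accuracy.

Following [1], take $\gamma=\Theta(\epsilon^{-0.5})$ and $\epsilon_g=\epsilon_F=\epsilon^2$. The right side of (12) is then $\mathcal O(\epsilon)$ after $T=\Theta(\epsilon^{-1.5})$ outer steps. By Theorem 2, BLOCC uses

$$
\mathcal O\big(\epsilon^{-1.5}\ln(1/\epsilon)\big)
$$

gradient evaluations and projections in total. Under the same curvature assumption, [1] obtains $\tilde{\mathcal O}(\epsilon^{-2.5})$ with the momentum variant of the inner solver. We do not need that variant and do not analyze it.

### 3.3 Special case: constraints affine in $y$ and $\mathcal Y=\mathbb R^{d_y}$

**Corollary 3.** *Suppose that Assumptions 1–3 hold, $\mathcal Y=\mathbb R^{d_y}$, and $c(x,y)=A(x)^\top y-b(x)$. Suppose also that $\|A(x)u\|\ge s_{\min}\|u\|$ for all $x,u$, with $s_{\min}>0$. Then Assumption 5 holds with $C=s_{\min}^2/\ell$ and every $\delta$, so Theorem 2 applies.*

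This gives the linear convergence asserted in [1, Theorem 4]. The verification is in Appendix C.3.

## 4 Conclusions and Future Work

Saddle inequalities give the gradient of $F_\gamma$, and one comparison point gives its smoothness. The convergence theorem for BLOCC follows without perturbation theory. The same estimates show that nonlinear CCs with local dual curvature have the same complexity bound in $\epsilon$ as affine ones. It would be useful to extend the argument to nonunique multipliers, where $F_\gamma$ can be nonsmooth and a different stationarity measure is needed.

---

## Appendix A. Preliminaries

**Saddle inequalities.** By (4) and the definition of $\hat y$,

$$
L(x,y^*(x),\lambda)\le V(x)\le L(x,y,\lambda^*(x))\qquad(y\in\mathcal Y,\ \lambda\ge0). \tag{14}
$$

**Changing the arguments.** Write $z=(x,y)$ and $z'=(x',y')$. If $\min\{\|\lambda\|,\|\lambda'\|\}\le B$, Assumption 1 and the triangle inequality give

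$$
\|\nabla_zL(z',\lambda')-\nabla_zL(z,\lambda)\|\le\ell\|z'-z\|+G\|\lambda'-\lambda\|. \tag{15}
$$

Now let $y=\hat y(x,\lambda)$ and $y'=\hat y(x',\lambda')$. Strong convexity and first-order optimality at $y$ and $y'$ give
$$\alpha\|y'-y\|^2\le\langle\nabla_yL(x,y',\lambda)-\nabla_yL(x',y',\lambda'),\,y'-y\rangle.$$
Hence, by (15),

$$
\alpha\|\hat y(x',\lambda')-\hat y(x,\lambda)\|\le\ell\|x'-x\|+G\|\lambda'-\lambda\|. \tag{16}
$$

When $x'=x$, this needs no bound on $\lambda$ or $\lambda'$.

**Monotonicity.** Let $y=\hat y(x,\lambda)$ and $\bar y=\hat y(x,\lambda')$. Both $L(x,\bar y,\lambda)-L(x,y,\lambda)$ and $L(x,y,\lambda')-L(x,\bar y,\lambda')$ are at least $\frac\alpha2\|\bar y-y\|^2$. Adding them gives

$$
\alpha\|\bar y-y\|^2\le\langle c(x,y)-c(x,\bar y),\lambda'-\lambda\rangle. \tag{17}
$$

**KKT multipliers.** Suppose that a point minimizes a $C^1$ function under finitely many $C^1$ inequalities, and that the active gradients there are linearly independent. The KKT theorem [16, Theorem 12.1] gives nonnegative multipliers, zero on inactive rows, at which the Lagrangian is stationary. Under LICQ for $(c,\psi)$, this reads

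$$
\nabla_yL(x,y^*(x),\lambda)+\nabla\psi(y^*(x))^\top\nu=0. \tag{18}
$$

The function $\langle\nu,\psi\rangle$ attains its maximum over the convex set $\mathcal Y$ at $y^*(x)$. Thus (18) gives $y^*(x)=\hat y(x,\lambda)$, and $\lambda$ satisfies (4). Conversely, any multiplier satisfies (18) for some $\nu$, by the KKT theorem for $\min_{\mathcal Y}L(x,\cdot,\lambda)$. Linear independence therefore makes it unique.

## Appendix B. Analysis of the Value Functions

In both proofs, $(y,\lambda)$ and $(y',\lambda')$ denote the saddle points at $x$ and $x'$.

### B.1 Proof of Lemma 1

Let $x'\to x$. The multipliers $\lambda'$ are bounded. By (16), condition (4) passes to the limit, so every limit point of $\lambda'$ is a multiplier at $x$. Uniqueness gives $\lambda'\to\lambda$, and (16) gives $y'\to y$.

Applying (14) at $x$ and at $x'$ yields

$$
L(x',y',\lambda)-L(x,y',\lambda)\ \le\ V(x')-V(x)\ \le\ L(x',y,\lambda')-L(x,y,\lambda').
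$$

By the mean value theorem and continuity of $\nabla_xL$, both outer expressions equal $\langle\nabla_xL(x,y,\lambda),x'-x\rangle+o(\|x'-x\|)$. This proves (7). ∎

### B.2 Proof of Lemma 2

*Part 1.* Fix $x$ and take $x'$ close to it. Introduce the comparison point $\bar y:=\hat y(x,\lambda')$ and the distances

$$
u:=\|\lambda'-\lambda\|,\qquad q:=\|\bar y-y\|,\qquad p:=\|(x',y')-(x,\bar y)\|.
$$

By (16), $p\le(1+\ell/\alpha)\|x'-x\|$. By (4), $\langle c(x,y),\lambda'-\lambda\rangle\le0\le\langle c(x',y'),\lambda'-\lambda\rangle$. Together with (17), this gives

$$
\alpha q^2\ \le\ \langle c(x,y)-c(x,\bar y),\lambda'-\lambda\rangle\ \le\ \langle c(x',y')-c(x,\bar y),\lambda'-\lambda\rangle\ \le\ Gpu. \tag{19}
$$

Under Assumption 5, Lemma 1 ensures $u\le\delta$ for $x'$ close to $x$. The second expression in (19) is then at least $Cu^2$, so $u\le(G/C)p$.

Under Assumption 4, Lemma 1 ensures that rows inactive at $(x,y)$ stay inactive at $(x',y')$. Hence $(\lambda'-\lambda,\nu'-\nu)$ is supported on the rows active at $(x,y)$. Using (18) at both points,

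$$
\begin{aligned}
\sigma u&\le\|\nabla_yc(x,y)^\top(\lambda'-\lambda)+\nabla\psi(y)^\top(\nu'-\nu)\|\\
&=\|\nabla_yL(x,y,\lambda')-\nabla_yL(x',y',\lambda')+(\nabla\psi(y)-\nabla\psi(y'))^\top\nu'\|\le(\ell+\beta)(p+q).
\end{aligned}
$$

So $u\le\kappa p+\kappa q$. By (19), $\kappa q\le\kappa\sqrt{Gpu/\alpha}\le u/2+\kappa^2Gp/(2\alpha)$. Therefore $u\le(2\kappa+\kappa^2G/\alpha)p$.

In either case, $\|\lambda^*(x')-\lambda^*(x)\|\le\Lambda\|x'-x\|$ for all $x'$ near $x$. This bound is in fact global. If the endpoints of a segment in $\mathcal X$ violated it, so would the endpoints of one of its halves. Repeated bisection would give violating segments shrinking to a common point $x$, contradicting the local bound at $x$ and the triangle inequality.

*Part 2.* By (16), $y^*$ is Lipschitz with constant $(\ell+G\Lambda)/\alpha$. By (7) and (15), $\nabla V$ is then Lipschitz with constant $\ell\big(1+(\ell+G\Lambda)/\alpha\big)+G\Lambda=M$. ∎

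## Appendix C. Convergence Analysis

### C.1 Proof of Theorem 1

By (5), (7), (9) and (15), we have $\|g_{F,t}-\nabla F_\gamma(x_t)\|\le E$. Put $d_t=x_{t+1}-x_t$. The projection in (10) gives $\langle g_{F,t},d_t\rangle\le-\|d_t\|^2/\eta$. Since $\eta\le1/l_{F,1}$,

$$
F_\gamma(x_{t+1})-F_\gamma(x_t)\le\langle\nabla F_\gamma(x_t),d_t\rangle+\frac{\|d_t\|^2}{2\eta}\le E\|d_t\|-\frac{\|d_t\|^2}{2\eta}\le\eta E^2-\frac{\|d_t\|^2}{4\eta}.
$$

Next, $F_\gamma(x)$ is the minimum of $f+\gamma(g-v)$ over $\mathcal Y(x)$. Put $a=\|y_F^*(x)-y_g^*(x)\|$. Evaluating this objective at $y_g^*(x)$ and at $y_F^*(x)$ gives

$$
\Phi(x)\ \ge\ F_\gamma(x)\ \ge\ \Phi(x)-l_{f,0}\,a+\frac{\gamma\alpha_g}2a^2\ \ge\ \Phi(x)-\frac{l_{f,0}^2}{2\gamma\alpha_g}. \tag{20}
$$

Thus $F_\gamma(x_0)-F_\gamma(x_T)\le\Delta$, and summing the descent inequality proves (11).

Finally, (5) and Lemma 2 show that $\nabla F_\gamma$ is $2M\gamma$-Lipschitz. Since $M,\Delta=\mathcal O(1)$ and $E^2=\mathcal O(\gamma^2\epsilon_F+\gamma^2\epsilon_g)$, the bound (12) follows. ∎

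### C.2 Proof of Theorem 2

*Part 1.* Suppress $x$ and put $K=G/\alpha$. By (16), $\hat y$ is $K$-Lipschitz in $\lambda$, so (6) implies $C\le GK$. Define

$$
w_k=\|\lambda_k-\lambda^*\|,\qquad e_k=\|y_k-\hat y(\lambda_k)\|/K,\qquad s_k=\|\lambda_{k+1}-\lambda_k\|.
$$

Then $w_0+e_0\le r:=(2+1/K)R$. Choose

$$
\eta_1=\frac1{\ell+rl_{c,1}},\qquad\theta=\frac{\alpha\eta_1}2\le\frac12,\qquad0<\rho\le\min\Big\{C,\frac{C\delta}{2r}\Big\},\qquad\eta_2=\frac{\theta^2\rho}{2G^2K^2}.
$$

These choices satisfy $\eta_2\rho\le\eta_2GK\le\theta^2/2$. Replacing $\alpha$ and $\ell$ by their uniform bounds makes them independent of $\gamma$.

We first extend the curvature condition:

$$
\langle c(\hat y(\lambda)),\lambda-\lambda^*\rangle\le-\rho\|\lambda-\lambda^*\|^2\qquad\text{if }\lambda\ge0\text{ and }\|\lambda-\lambda^*\|\le2r. \tag{21}
$$

Within distance $\delta$ of $\lambda^*$, this follows from (4) and (6). Otherwise, let $\bar\lambda$ be the point of $[\lambda^*,\lambda]$ at distance $\delta$ from $\lambda^*$. By (17), the left side of (21) is at most $\langle c(\hat y(\bar\lambda)),\lambda-\lambda^*\rangle$. By (4) and (6), this is at most $-C\delta\|\lambda-\lambda^*\|$, which proves (21).

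Let $P_k:=w_k^2+\theta(1-\theta)e_k^2$, so that $P_0\le r^2$. Suppose inductively that $P_k\le r^2$. Then $w_k\le r$ and $e_k\le r/\theta$.

*Primal step.* The function $L(\cdot,\lambda_k)$ is $\alpha$-strongly convex and $1/\eta_1$-smooth. For such a function, a projected gradient step of size $\eta_1$ multiplies the distance to the minimizer by at most $\sqrt{1-\alpha\eta_1}\le1-\theta$ [17, proof of Theorem 3.10]. Thus $e_{k+1}\le(1-\theta)e_k+s_k$, and convexity of the square gives

$$
\theta e_{k+1}^2\le\theta(1-\theta)e_k^2+s_k^2. \tag{22}
$$

*Dual step.* Since $\lambda^*=[\lambda^*+\eta_2c(y^*)]_+$, nonexpansiveness gives $w_{k+1}\le w_k+\eta_2GK(e_k+w_k)\le2r$. So (21) applies at $\lambda_{k+1}$. The projection inequality, (21) and Young's inequality give, in turn,

$$
\begin{aligned}
w_{k+1}^2-w_k^2+s_k^2&\le2\eta_2\langle c(y_{k+1}),\lambda_{k+1}-\lambda^*\rangle\\
&\le2\eta_2\big(GKe_{k+1}w_{k+1}-\rho w_{k+1}^2\big)\le\frac{\theta^2}2e_{k+1}^2-\eta_2\rho\,w_{k+1}^2.
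\end{aligned} \tag{23}
$$

Adding (22) and (23) cancels $s_k^2$ and leaves

$$
(1+\eta_2\rho)w_{k+1}^2+\theta(1-\theta/2)e_{k+1}^2\le P_k.
$$

Because $(1+\eta_2\rho)(1-\theta)\le1-\theta/2$, we obtain $P_{k+1}\le\tau P_k$ with $\tau=1/(1+\eta_2\rho)$. This closes the induction. Since $\|y_k-y^*\|\le K(e_k+w_k)$, part 1 follows.

*Part 2.* We check that a single radius $R=\mathcal O(1)$ serves every call. At $t=0$, this follows from $\|\lambda^*\|\le B$ and from $\|y_F^*-y_g^*\|\le2l_{f,0}/(\gamma\alpha_g)$, which is a consequence of (20).

Suppose that the rescaled outputs at $x_t$ lie within distance $1$ of their saddle points. Then

$$
\|x_{t+1}-x_t\|\le\eta\|g_{F,t}\|\le\eta\big(l_{f,0}+2\gamma l_{g,0}+2\gamma G(B+1)\big)=\mathcal O(1).
$$

By Lemma 2 and (16), the saddle points move by $\mathcal O(1)$, uniformly in $t$. This fixes $R$. In the stated numbers of steps, part 1 reduces the two rescaled squared errors to $\epsilon_g$ and $\epsilon_F/\gamma^2$. These bounds imply (9). Both are below $1$, so the argument repeats at the next step. ∎

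### C.3 Proof of Corollary 3

Suppress $x$ and put $\bar y=\hat y(\lambda)$. Stationarity gives $\nabla h(y^*)-\nabla h(\bar y)=A(\lambda-\lambda^*)$. A convex $\ell$-smooth function on $\mathbb R^{d_y}$ satisfies $\langle\nabla h(y)-\nabla h(y'),y-y'\rangle\ge\|\nabla h(y)-\nabla h(y')\|^2/\ell$ [17, Section 3.2]. Therefore

$$
\langle c(y^*)-c(\bar y),\lambda-\lambda^*\rangle=\langle y^*-\bar y,A(\lambda-\lambda^*)\rangle\ge\frac{\|A(\lambda-\lambda^*)\|^2}\ell\ge\frac{s_{\min}^2}\ell\|\lambda-\lambda^*\|^2.\qquad∎
$$

## Appendix D. The Role of Uniformity

This appendix supports the remarks on the assumptions and is not used in the proofs above. Take $\gamma\ge\max\{1,2l_{f,1}/\alpha_g\}$, and write $h=g+sf$ with $s\in\{0,1/\gamma\}$.

**Compact $\mathcal X$.** Suppose that Assumptions 1–3 hold, $\mathcal X$ is compact, $\nabla\psi$ is Lipschitz, and $(c,\psi)$ satisfies LICQ at every feasible point. By Lemma 1 and (20), all pairs $(x,y^*(x))$ lie in one compact feasible set that does not depend on $\gamma$.

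Near a feasible point the active set can only shrink, so the least singular value of the active Jacobian is locally bounded away from zero. Compactness gives $\sigma>0$. Equation (18) then gives $\sigma\|(\lambda,\nu)\|\le\|\nabla_yh\|$. Hence Assumption 4 holds, with $B,\sigma,\beta$ independent of $\gamma$.

**Example 1 (A general convex domain).** Let $\mathcal X=[-\frac1{16},\frac1{16}]$ and

$$
\mathcal Y=\{y\in\mathbb R^2:y_2\ge|y_1|^{3/2}\},\qquad f=y_2,\qquad g=\tfrac12\|y+(1,1)\|^2,\qquad c=x-y_1.
$$

LICQ holds everywhere, even when the inequality defining $\mathcal Y$ is counted. For both values of $s$, the KKT conditions hold at $y^*=(x,|x|^{3/2})$ with

$$
\nu=1+s+|x|^{3/2},\qquad\lambda=1+x+\tfrac32\nu\operatorname{sgn}(x)|x|^{1/2}\in(0,2).
$$

Thus Assumptions 1–3 hold, and $F_\gamma(x)=|x|^{3/2}$, whose gradient is not Lipschitz. Given any $\eta>0$, start at $x_0=\min\{3\eta/4,1/4\}^2$ and solve the inner problems exactly. Then $x_t=(-1)^tx_0$, so the left side of (12) equals $4x_0^2/\eta^2$ for every $T$.

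**Example 2 (LICQ degenerating at infinity).** Let $\mathcal X=[0,\infty)$, $\mathcal Y=\mathbb R^2$, and

$$
f=y_1,\qquad g=\tfrac12(y_1+1)^2+\tfrac12y_2^2,\qquad c=\big(-y_1,\ \ \sin x+\ln(1+e^{y_2-x})-y_1\big).
$$

The two $y$-gradients of $c$ are independent everywhere. The point $(2,0)$ is always feasible, so $y^*$ and $\lambda_1+\lambda_2=1+s+y_1^*$ are bounded. Thus Assumptions 1–3 hold.

Put $m=[\sin x]_+$. Every feasible point has $y_1\ge m$, and $(m+e^{-x},0)$ is feasible. Hence $V(x)=\frac12(1+m)^2+sm+o(1)$ as $x\to\infty$, and $F_\gamma(2\pi k+u)\to[\sin u]_+$ as $k\to\infty$. If $\nabla F_\gamma$ were $l$-Lipschitz, second differences at $2\pi k$ would give $|\sin u|\le lu^2$ in the limit. This fails for small $u\ne0$.

**Example 3 (The order $\gamma$ is attained).** Let $\mathcal X=[-1,1]$, $\mathcal Y=\mathbb R$, $f=y$, $g=y^2/2$ and $c=x-y$. Assumptions 1–5 hold, with $\lambda^*(x)=[x+s]_+$. By (5) and (7), $\nabla F_\gamma(x)=1+\gamma x$ on $[-1/\gamma,0]$. Therefore $l_{F,1}\ge\gamma$.
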